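\documentclass[11pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\mini}{\mathop{\mbox{minimize}}}
\newcommand{\subj}{\mbox{subject to}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\hl}{\widehat{\lambda}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}

\title{A stabilized sequential quadratic programming method \\ with recurrent penalty parameters for degenerate problems \\ on Riemannian manifolds of finite or infinite dimension}
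\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Yamakawa and Oka proved that a bounded sequence generated by their stabilized sequential quadratic programming (SQP) method on a finite-dimensional manifold accumulates at a Karush--Kuhn--Tucker (KKT) point, an approximate KKT (AKKT) point, or an infeasible stationary point. We strengthen this theorem in two ways, using a variant that keeps returning to its earlier penalty parameters. First, the manifold and the constraint space may be infinite-dimensional. Under the weak compactness and semicontinuity hypotheses of the direct method, we obtain such an accumulation point in the strong topology, with no constraint qualification, no Palais--Smale condition, and no compactness of derivatives. Second, in every dimension, a feasible limit that is not a KKT point satisfies an enhanced AKKT condition with strictly smaller objective values. Hence the KKT conditions follow from an error bound imposed only at points that improve an exact penalty function. Explicit runs show that both improvements fail for the original method.
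\end{abstract}

{\bf keywords:} stabilized SQP method, Riemannian optimization, Hilbert manifold, degenerate problem, error bound

\section{Introduction}
The subject of this paper is the problem
\begin{align}\label{pro:main}
\begin{aligned}
& \mini_{x \in \M} && f(x)
\\
& \subj && c(x) \in K,
\end{aligned}
\end{align}
where $\M$ is a connected Riemannian manifold modeled on a Hilbert space, $K$ is a nonempty closed convex subset of a Hilbert space $Y$, and $f \colon \M \to \R$ and $c \colon \M \to Y$ are continuously differentiable. If $\M$ has finite dimension, $c=(g,h)$, and $K=\{0\}\times\R^{\ell}_{+}\subset\R^{m+\ell}$, then \eqref{pro:main} is the Riemannian nonlinear programming problem~(RNLP) with constraints $g(x)=0$ and $h(x)\geq0$.
\par
Methods for RNLPs include augmented Lagrangian methods~\cite{LB,YS,ACFH,BFHMP}, sequential quadratic programming~(SQP) methods~\cite{OOT}, and methods that solve only linear systems~\cite{Tang}. Schiela and Ortiz~\cite{SO} analyzed an SQP method for equality constraints on Hilbert manifolds. Infinite-dimensional instances of \eqref{pro:main} occur in optimal control and in variational problems with a normalization. They are often degenerate, because cones such as the nonnegative functions in $L^2$ have empty interior.
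\par
Without a constraint qualification~(CQ), a minimizer may violate the Karush--Kuhn--Tucker~(KKT) conditions, and the usual target becomes an approximate KKT~(AKKT) point~\cite{AHM,YS}. In finite dimension, feasible limits of safeguarded augmented Lagrangian methods are AKKT points. They are KKT points under several weak CQs~\cite{ACFH} and, in Euclidean space, under the local error bound, which is the weakest CQ that keeps the multiplier estimates bounded~\cite{AHPS}. Minimizers satisfy more. The enhanced Fritz John conditions~\cite{BO} provide approximating points with \emph{smaller objective values}, and for this reason regularity is needed only in critical directions~\cite{BM}. These conditions come from global minimization of a penalty function over a neighborhood, and stationarity of the subproblems does not yield them.
\par
The gap is wider in infinite dimension. There, weak accumulation points of multiplier methods are known to be solutions if the subproblems are minimized globally, and to be KKT points under a Robinson-type CQ together with compactness assumptions on derivatives~\cite{KSW,BKS}. AKKT conditions in Banach spaces are developed in~\cite{BKMW}. For nonconvex constraints, we know of no result that obtains an accumulation point in the norm topology from local descent steps without a CQ.
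\par
Stabilized SQP methods go back to Wright~\cite{Wright}. Gill and Robinson~\cite{GR} gave a globally convergent version, Yamakawa~\cite{Y23} treated function spaces, and recent local results can be found in~\cite{HS,WWH}. The work closest to ours is that of Yamakawa and Oka~\cite{YO}. Their Theorem~4.1 concerns RNLPs with $C^2$ data on a complete manifold. It says that a bounded sequence of iterates has an accumulation point that is a KKT point, an AKKT point, or an infeasible stationary point, and that the extended Robinson CQ~(ERCQ) makes it a KKT point.
\par
We keep their subproblem, merit function, and line search, and change the management of the penalty parameter. The resulting Theorem~\ref{thm:main} improves theirs as follows.
\begin{itemize}
\item It holds for $C^1$ data in infinite dimension, and the accumulation point is a strong one. The additional hypotheses hold automatically in the setting of~\cite{YO}. Theorem~\ref{thm:lsc} covers objectives that are merely weakly lower semicontinuous.
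\item In the AKKT alternative, the approximating points have smaller objective values than the limit, as they do at a minimizer. No analyticity or {\L}ojasiewicz inequality is assumed.
\item At a feasible limit, the ERCQ is replaced by a condition strictly weaker than the local error bound used in~\cite{AHPS}.
\end{itemize}
The method has to be changed to obtain these results. In $\ell^2$, the original iterates can converge weakly to an interior feasible point at which $\grad f\neq0$. The last two improvements fail for them even on the real line.
\par
Several ingredients have precedents. Exchanging points between parameter values resembles replica exchange~\cite{HN}. Lu and Zhang~\cite{LZ} restart a subproblem from a feasible point with a better merit value, and coarsening of iterates is used in adaptive methods~\cite{CDD}. The passage to the limit follows the penalty proof of the multiplier rule~\cite{McShane,BO}. The new observation is that this proof needs minimality only over the limit set of the trial points, and that a local method can achieve such minimality.
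\par
Section~\ref{sec:pre} fixes notation and optimality conditions, and Section~\ref{sec:sqp} reviews the stabilized SQP step. The new method is stated and analyzed in Section~\ref{sec:main}. Section~\ref{sec:ex} gives the two counterexamples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
The Riemannian metric is assumed to induce the Hilbert topology on each tangent space. Thus the Riemannian distance $d$ is locally equivalent to the distance in a chart. The words ``bounded'' and ``accumulation point'' and the symbol $\to$ refer to $d$. We fix a smooth retraction $R\colon T\M\to\M$ and omit base points from inner products and norms.
\par
Let $P_K$ and $N_K$ be the metric projection onto $K$ and the normal cone of $K$, and put $\pi(w)\coloneqq w-P_K(w)$. The map $\pi$ is nonexpansive and is the gradient of the convex function $\frac12\|\pi\|^2$. Hence
\begin{align}\label{eq:pi}
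0\leq \tfrac12\|\pi(w+s)\|^2-\tfrac12\|\pi(w)\|^2-\langle\pi(w),s\rangle\leq\tfrac12\|s\|^2 \qquad (w,s\in Y).
\end{align}
The feasible set is denoted by $\Omega$, and
\begin{align*}
v(x)\coloneqq\|\pi(c(x))\|,\qquad J(x)\coloneqq\tfrac12v(x)^2,\qquad L(x,\lambda)\coloneqq f(x)+\langle\lambda,c(x)\rangle .
\end{align*}
Then $\grad J(x)=\rmD c(x)^{\ast}[\pi(c(x))]$. For an RNLP, the multipliers $(y,z)$ of~\cite{YO} correspond to $-\lambda$.

\begin{definition}
A point $x\in\Omega$ is a KKT point if $\grad_xL(x,\lambda)=0$ for some $\lambda\in N_K(c(x))$.
\end{definition}

\begin{definition}
A point $x\in\Omega$ is an AKKT point if there are $u_j\to x$, $w_j\in K$, and $\mu_j\in N_K(w_j)$ with
\begin{align}\label{eq:AKKT}
\|\grad_xL(u_j,\mu_j)\|\to0,\qquad (1+\|\mu_j\|)\,\|c(u_j)-w_j\|\to0 .
\end{align}
In this case $\{(u_j,\mu_j)\}$ is called an AKKT sequence for $x$.
\end{definition}

For an RNLP, $\mu_j$ and $w_j$ are complementary in each component. So \eqref{eq:AKKT} forces every product of a multiplier and its constraint value to tend to zero, as in~\cite{AMS}. In particular, it implies the AKKT conditions of~\cite{YS,YO}.
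\par
The ERCQ holds at $x\in\M$ if $0\in\mathrm{int}(c(x)+\rmD c(x)[T_x\M]-K)$. The \emph{local error bound} holds at $x^{\ast}\in\Omega$ if $\dist(x,\Omega)\leq\kappa v(x)$ for some $\kappa>0$ and all $x$ near $x^{\ast}$. At a feasible point, the ERCQ implies the local error bound. This is Robinson's stability theorem~\cite[Theorem~2.87]{BS}, applied in a chart. We shall need less.

\begin{definition}\label{def:DEB}
The descent error bound holds at $x^{\ast}\in\Omega$ if there is $\kappa>0$ such that, for all $x$ near $x^{\ast}$,
\begin{align*}
f(x)+\kappa v(x)<f(x^{\ast})\quad\Longrightarrow\quad\dist(x,\Omega)\leq\kappa v(x).
\end{align*}
\end{definition}

This condition follows from the local error bound. It also holds when $x^{\ast}$ minimizes $f+\kappa v$ locally, which is the exact penalty form of calmness~\cite{Burke}. Unlike calmness, it does not presuppose that $x^{\ast}$ is stationary.

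\section{SQP-type methods}\label{sec:sqp}
Given a point $x_k$, a self-adjoint operator $H_k$ on $T_{x_k}\M$, a multiplier estimate $\hl$, and $\sigma>0$, the stabilized subproblem is
\begin{align}\label{pro:sub}
\begin{aligned}
& \mini_{(\xi,\eta)\in T_{x_k}\M\times Y} && \langle\grad f(x_k),\xi\rangle+\tfrac12\langle H_k[\xi],\xi\rangle+\tfrac{\sigma}{2}\|\eta\|^2
\\
& \subj && c(x_k)+\rmD c(x_k)[\xi]-\sigma(\eta-\hl)\in K.
\end{aligned}
\end{align}
Minimizing over $\eta$ leaves the unconstrained minimization of
\begin{align*}
m_k(\xi)\coloneqq\langle\grad f(x_k),\xi\rangle+\tfrac12\langle H_k[\xi],\xi\rangle+\tfrac1{2\sigma}\big\|\pi\big(c(x_k)+\sigma\hl+\rmD c(x_k)[\xi]\big)\big\|^2 .
\end{align*}
The merit function and the associated multiplier are
\begin{align*}
F(x;\hl,\sigma)\coloneqq f(x)+\frac1{2\sigma}\|\pi(c(x)+\sigma\hl)\|^2,\qquad
\Lambda(x;\hl,\sigma)\coloneqq\frac1\sigma\pi(c(x)+\sigma\hl).
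\end{align*}
With $\mu=\Lambda(x;\hl,\sigma)$ and $w=P_K(c(x)+\sigma\hl)$, we have
\begin{align}\label{eq:ident}
\grad F(x;\hl,\sigma)=\grad_xL(x,\mu),\qquad \mu\in N_K(w),\qquad c(x)-w=\sigma(\mu-\hl).
\end{align}
A \emph{stabilized SQP step} computes the minimizer $p_k$ of $m_k$ and returns $x_k^{+}\coloneqq R_{x_k}(\alpha_kp_k)$. Here $\beta,\varepsilon\in(0,1)$ are constants and $\alpha_k$ is the largest $\alpha\in\{1,\beta,\beta^2,\ldots\}$ with
\begin{align}\label{eq:armijo}
F(R_{x_k}(\alpha p_k);\hl,\sigma)\leq F(x_k;\hl,\sigma)+\varepsilon\alpha\langle\grad F(x_k;\hl,\sigma),p_k\rangle .
\end{align}
\par
For RNLPs this is exactly the step of~\cite[Algorithm~1]{YO}. That algorithm sets $x_{k+1}=x_k^{+}$ and keeps $\hl$ in a compact convex set $C$. It then updates its parameters as follows. Two tests (Steps~4.1 and~4.2 there) may accept the optimal $\eta$ of \eqref{pro:sub}, but only if $\eta\in C$. If they fail and $\|\grad F(x_{k+1};\hl,\sigma)\|\leq\gamma$, then Step~4.3 performs
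\begin{align}\label{eq:YOupdate}
\lambda_{k+1}\coloneqq\Lambda(x_{k+1};\hl,\sigma),\quad \hl\leftarrow P_C(\lambda_{k+1}),\quad \gamma\leftarrow\gamma/2,\quad \sigma\leftarrow\min\{\sigma/2,\,r_k^{3/2}\},
\end{align}
where $r_k\geq\|\grad_xL(x_k,\lambda_k)\|$ is a KKT residual. Otherwise the multipliers and parameters stay unchanged. A penalty parameter that has been abandoned is never used again.

\section{Recurrent stabilized SQP method and its global convergence}\label{sec:main}
We first describe the two rules that distinguish the new method, and then state and analyze it.

\subsubsection*{Updating rule of the penalty parameter}
Fix positive numbers $\sigma_j\downarrow0$. \emph{Level} $j$ consists of $\sigma_j$, a multiplier estimate $\hl_j$ that is chosen once, and one stored point $x^{(j)}$. We write $F_j\coloneqq F(\,\cdot\,;\hl_j,\sigma_j)$ and $\Lambda_j\coloneqq\Lambda(\,\cdot\,;\hl_j,\sigma_j)$. Iteration $k$ works on level $j_k$, and the only requirement on the schedule is that every level occurs infinitely often. Thus the number of levels in use may grow arbitrarily slowly, and the returns to old levels may form a vanishing fraction of the iterations.

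\subsubsection*{Updating rule of the stored points}
Each trial point is offered to every level, which takes it if its own merit value decreases. The trial points are $x_k^{+}$ and some coarse copies $S_n(x_k)$ of the iterate, where $S_n\colon\M\to\M$ are given maps. In a Hilbert space, $S_n$ is the projection onto the first $n$ basis vectors. In finite dimension it is the identity, so that no extra evaluations are made.

\subsubsection*{Proposed method}
Algorithm~\ref{alg:main} combines these rules. It solves one convex subproblem per iteration.

\begin{algorithm}[htbp]\caption{(Recurrent stabilized SQP method)}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0\in\M$; $\beta,\varepsilon\in(0,1)$; $\sigma_j\downarrow0$; a nonempty bounded closed convex set $C\subset Y$; a sequence $\{j_k\}$ taking each value in $\N=\{1,2,\ldots\}$ infinitely often; positive integers $n_k\to\infty$.
\For{$k=1,2,\ldots$}
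\State Put $j\coloneqq j_k$.
\If{level $j$ has not been opened}
\State Open it by choosing $\hl_j\in C$, for example the projection of the latest multiplier.
\State Let $x^{(j)}$ minimize $F_j$ among $x_0$ and the points stored so far.
\EndIf
\State Put $x_k\coloneqq x^{(j)}$ and $\lambda_k\coloneqq\Lambda_j(x_k)$.
\State Choose $H_k$ and compute $x_k^{+}$ by a stabilized SQP step with $(\hl,\sigma)=(\hl_j,\sigma_j)$.
\State Put $\mathcal T_k\coloneqq\{x_k^{+},S_1(x_k),\ldots,S_{n_k}(x_k)\}$.
\State For every open level $i$, replace $x^{(i)}$ by a minimizer of $F_i$ over $\{x^{(i)}\}\cup\mathcal T_k$.\label{line:exchange}
\EndFor
\end{algorithmic}
\end{algorithm}

To express weak convergence on $\M$, we fix a second metric $d_w\leq d$. We write $u_k\wto u$, and say that $u_k$ converges \emph{weakly}, if $\{u_k\}$ is bounded and $d_w(u_k,u)\to0$.

\begin{assumption}\label{ass}
~
\begin{description}
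\item[{\rm (A1)}] $f$ and $c$ are of class $C^1$.
\item[{\rm (A2)}] For some $\nu>0$ and all $k$, we have $\|H_k\|\leq\nu$, and $m_k-\frac1{2\nu}\|\cdot\|^2$ is convex.
\item[{\rm (A3)}] Every bounded sequence in $\M$ has a weakly convergent subsequence, and $u_k\wto u$ implies $\lim_{n\to\infty}\limsup_{k\to\infty}d(S_n(u_k),u)=0$.
\item[{\rm (A4)}] The functions $f$ and $\dist(c(\cdot)+s,K)$, $s\in Y$, are lower semicontinuous along weakly convergent sequences.
\item[{\rm (A5)}] If $u_k\wto u$ and $f(u_k)\to f(u)$, then $u_k\to u$.
\end{description}
\end{assumption}

The hypotheses of~\cite[Theorem~4.1]{YO} imply Assumption~\ref{ass}. Indeed, on a complete finite-dimensional manifold, (A3)--(A5) hold with $d_w=d$ and $S_n=\mathrm{id}$ by the Hopf--Rinow theorem. Condition (A2) follows from the bounds $\|H_k\|\leq\nu$ and $H_k+\sigma^{-1}\rmD g(x_k)^{\ast}\rmD g(x_k)\succeq\nu^{-1}I$ assumed there.
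\par
For the infinite-dimensional case, let $\M$ be a weakly sequentially closed embedded submanifold of a separable Hilbert space, with the induced metric. Let $\{e_i\}$ be an orthonormal basis and $Q_n$ the projection onto its first $n$ vectors. Take $d_w(x,x')^2=\sum_i2^{-i}\langle x-x',e_i\rangle^2$, and let $S_n(x)$ be a point of $\M$ nearest to $Q_nx$. Then (A3) holds, because $u_k\wto u$ gives
\begin{align*}
\|S_n(u_k)-u\|\leq2\|Q_nu_k-u\|\to2\|Q_nu-u\|\qquad(k\to\infty).
\end{align*}
Examples are the whole space and the $L^2$ unit sphere in $H_0^1$ of a bounded domain. Condition (A4) holds if $f$ is weakly lower semicontinuous and $c$ is weak-to-weak sequentially continuous. The Kadec--Klee property (A5) holds if $f-\alpha\|\cdot\|^2$ is weakly lower semicontinuous for some $\alpha>0$. It will be removed in Theorem~\ref{thm:lsc}.
\par
The first lemma shows that the algorithm is well defined. Its standard proof is deferred to Appendix~\ref{app}.

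\begin{lemma}\label{lem:step}
Let {\rm (A1)} and {\rm (A2)} hold. Then $p_k$ and $\alpha_k$ exist for every $k$. If $x_k\to u$ along a subsequence on which $j_k=j$, and $\grad F_j(u)\neq0$, then $\liminf\,(F_j(x_k)-F_j(x_k^{+}))>0$ along this subsequence.
\end{lemma}

Put $b\coloneqq\sup_{\lambda\in C}\|\lambda\|$. The analysis is built on the set
\begin{align*}
\cS\coloneqq\{x_0\}\cup\Big\{x\in\M;\ \liminf_{k\to\infty}\dist(x,\mathcal T_k)=0\Big\}.
\end{align*}
It is defined by strong limits, but the coarse copies make it contain the relevant weak limits as well.

\begin{lemma}\label{lem:S}
Let {\rm (A3)} hold. Then $\cS$ contains every weak limit of a subsequence of $\{x_k\}$, and every weak limit of a sequence of accumulation points of $\{x_k\}$.
\end{lemma}

\begin{proof}
Let $x_{k_i}\wto x$. For fixed $n$ we have $S_n(x_{k_i})\in\mathcal T_{k_i}$ for all large $i$. Hence
\begin{align*}
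\liminf_{k\to\infty}\dist(x,\mathcal T_k)\leq\limsup_{i\to\infty}d(S_n(x_{k_i}),x).
\end{align*}
Letting $n\to\infty$ gives $x\in\cS$. Next let $u_i\wto x$, where each $u_i$ is an accumulation point. Choose $k_1<k_2<\cdots$ with $d(x_{k_i},u_i)\leq1/i$. Since $d_w\leq d$, we get $x_{k_i}\wto x$, and the first part applies.
\end{proof}

The next lemma separates bounded from unbounded multipliers. Item~(ii) is a version of the link between error bounds and bounded multipliers found in~\cite{AHPS}. It involves the distance to $\Omega$ only along the given sequence.

\begin{lemma}\label{lem:mult}
Let {\rm (A1)} hold. Let $u_j\to x^{\ast}\in\Omega$, $0<\tau_j\to0$, $\widehat\mu_j\in C$, and $\mu_j=\Lambda(u_j;\widehat\mu_j,\tau_j)$, and assume that $\|\grad_xL(u_j,\mu_j)\|\to0$.
\begin{description}
\item[{\rm (i)}] If $\{\mu_j\}$ has a bounded subsequence, then $x^{\ast}$ is a KKT point.
\item[{\rm (ii)}] If $\|\mu_j\|\to\infty$, then $v(u_j)>0$ for large $j$, and
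\begin{align*}
\frac{v(u_j)}{\tau_j\|\mu_j\|}\to1,\qquad
\frac{\mu_j}{\|\mu_j\|}-\frac{\pi(c(u_j))}{v(u_j)}\to0,\qquad
\frac{\dist(u_j,\Omega)}{v(u_j)}\to\infty .
\end{align*}
\end{description}
\end{lemma}

\begin{proof}
We work in a chart around $x^{\ast}$ and put $w_j\coloneqq P_K(c(u_j)+\tau_j\widehat\mu_j)$.
\par
For (i), pass to a subsequence on which $\mu_j$ converges weakly in $Y$ to some $\mu$. By \eqref{eq:ident}, $w_j\to c(x^{\ast})$ and $\langle\mu_j,w-w_j\rangle\leq0$ for all $w\in K$. Hence $\mu\in N_K(c(x^{\ast}))$. For each fixed vector $\xi$, $\rmD c(u_j)[\xi]$ converges in norm to $\rmD c(x^{\ast})[\xi]$. Therefore $\rmD f(x^{\ast})[\xi]+\langle\mu,\rmD c(x^{\ast})[\xi]\rangle=0$.
\par
For (ii), write $v_j\coloneqq v(u_j)$. Since $\pi$ is nonexpansive, $\|\tau_j\mu_j-\pi(c(u_j))\|\leq\tau_jb$. Dividing by $\tau_j\|\mu_j\|$ shows that $v_j>0$ for large $j$ and gives the first two limits. Suppose that the third fails. Then, along a subsequence, there are $\bar u_j\in\Omega$ with $d(u_j,\bar u_j)=O(v_j)$. Let $\xi_j$ be the difference $\bar u_j-u_j$ in the chart. Both points tend to $x^{\ast}$ and $c$ is $C^1$, so
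\begin{align*}
\|\xi_j\|=O(v_j),\qquad c(\bar u_j)=c(u_j)+\rmD c(u_j)[\xi_j]+o(v_j).
\end{align*}
The vectors $\rmD c(u_j)^{\ast}[\mu_j]=\grad_xL(u_j,\mu_j)-\grad f(u_j)$ are bounded. Using $c(\bar u_j)\in K$ and \eqref{eq:ident}, we obtain
\begin{align*}
0\geq\langle\mu_j,c(\bar u_j)-w_j\rangle
=\tau_j\langle\mu_j,\mu_j-\widehat\mu_j\rangle+O(v_j)+o(\|\mu_j\|v_j)
=(1+o(1))\|\mu_j\|v_j .
\end{align*}
The right-hand side is eventually positive, which is a contradiction.
\end{proof}

We now take limits in two stages, first within a level and then across levels. Let $U_j$ be the set of accumulation points of the subsequence $\{x_k;\ j_k=j\}$.

\begin{proposition}\label{prop:level}
Let Assumption~{\rm\ref{ass}} hold, let $\{x_k\}$ be bounded, and fix $j\in\N$. Then every subsequence of $\{x_k;\ j_k=j\}$ has a convergent subsequence. Each $u\in U_j$ satisfies
\begin{align}\label{eq:level}
u\in\cS,\qquad F_j(u)=\min_{x\in\cS}F_j(x),\qquad\grad F_j(u)=0 .
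\end{align}
\end{proposition}

\begin{proof}
After level $j$ is opened, the value $F_j(x^{(j)})$ never increases. Let $\phi_j\geq-\infty$ be its limit. By the opening rule and Line~\ref{line:exchange}, $F_j\geq\phi_j$ at $x_0$ and on $\mathcal T_k$ for all large $k$. By continuity, $F_j\geq\phi_j$ on $\cS$. Moreover, $F_j(x_k)\to\phi_j$ along the indices with $j_k=j$.
\par
Take any subsequence of these indices. By (A3), it has a further subsequence with $x_k\wto u$, and $u\in\cS$ by Lemma~\ref{lem:S}. Along it, (A4) gives
\begin{align*}
\phi_j\leq F_j(u)\leq\liminf F_j(x_k)=\phi_j .
\end{align*}
Thus $\phi_j$ is finite, $u$ minimizes $F_j$ over $\cS$, and $F_j(x_k)\to F_j(u)$. Both summands of $F_j$ are weakly lower semicontinuous, so each of them converges to its value at $u$. In particular $f(x_k)\to f(u)$, and (A5) yields $x_k\to u$. If $\grad F_j(u)\neq0$, Lemma~\ref{lem:step} would give $F_j(x_k^{+})<\phi_j$ for large $k$ in the subsequence. This is impossible because $x_k^{+}\in\mathcal T_k$. Since strong convergence implies weak convergence, the argument covers every $u\in U_j$.
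\end{proof}

We call $x^{\ast}$ an \emph{iterated limit} if there are an infinite set $\mathcal J\subset\N$ and points $u_j\in U_j$ with $u_j\wto x^{\ast}$ as $\mathcal J\ni j\to\infty$. The set of iterated limits is denoted by $X^{\ast}$.

\begin{proposition}\label{prop:strong}
Let Assumption~{\rm\ref{ass}} hold and let $\{x_k\}$ be bounded. If $u_j\in U_j$ and $u_j\wto x^{\ast}$ along $\mathcal J$, then $u_j\to x^{\ast}$ along $\mathcal J$. Moreover, $x^{\ast}$ belongs to $\cS$ and minimizes $v$ over $\cS$.
\end{proposition}

\begin{proof}
All limits are taken along $\mathcal J$. Lemma~\ref{lem:S} gives $x^{\ast}\in\cS$, and (A4) shows that $f(u_j)$ is bounded below. For $x\in\cS$, \eqref{eq:level} gives
\begin{align*}
\sigma_jf(u_j)+\tfrac12\|\pi(c(u_j)+\sigma_j\hl_j)\|^2=\sigma_jF_j(u_j)\leq\sigma_jF_j(x)\to J(x).
\end{align*}
Since $v(u_j)\leq\|\pi(c(u_j)+\sigma_j\hl_j)\|+\sigma_jb$, we get $\limsup v(u_j)\leq v(x)$. On the other hand, $v(x^{\ast})\leq\liminf v(u_j)$ by (A4). Hence $x^{\ast}$ minimizes $v$ over $\cS$, and the choice $x=x^{\ast}$ gives $v(u_j)\to v(x^{\ast})$.
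\par
Put $\pi_j\coloneqq\pi(c(u_j))$ and $\pi^{\ast}\coloneqq\pi(c(x^{\ast}))$. The points $c(x^{\ast})$ and $c(x^{\ast})+\pi^{\ast}$ have the same projection onto $K$. Applying (A4) with $s=\pi^{\ast}$, we find
\begin{align*}
2\|\pi^{\ast}\|=\dist(c(x^{\ast})+\pi^{\ast},K)\leq\liminf\dist(c(u_j)+\pi^{\ast},K)\leq\liminf\|\pi_j+\pi^{\ast}\| .
\end{align*}
Since $\|\pi_j\|\to\|\pi^{\ast}\|$, the parallelogram law gives $\pi_j\to\pi^{\ast}$.
\par
Because $x^{\ast}\in\cS$, we have $F_j(u_j)\leq F_j(x^{\ast})$. Expanding both sides by \eqref{eq:pi} yields
\begin{align*}
f(u_j)+\frac{J(u_j)-J(x^{\ast})}{\sigma_j}\leq f(x^{\ast})+b\|\pi_j-\pi^{\ast}\|+\frac{\sigma_jb^2}{2}.
\end{align*}
The quotient on the left is nonnegative, since $u_j\in\cS$. Therefore $\limsup f(u_j)\leq f(x^{\ast})$. By (A4), $f(u_j)\to f(x^{\ast})$, and by (A5), $u_j\to x^{\ast}$.
\end{proof}

We can now prove the main result.

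\begin{theorem}\label{thm:main}
Let Assumption~{\rm\ref{ass}} hold, and let the sequence $\{x_k\}$ of Algorithm~{\rm\ref{alg:main}} be bounded. Then $X^{\ast}$ is a nonempty set of strong accumulation points of $\{x_k\}$, and
\begin{align}\label{eq:iterated}
\lim_{j\to\infty}\ \limsup_{k\to\infty,\ j_k=j}\dist(x_k,X^{\ast})=0 .
\end{align}
Every $x^{\ast}\in X^{\ast}$ satisfies one of the following:
\begin{description}
\item[{\rm (i)}] $x^{\ast}$ is a KKT point of \eqref{pro:main}.
\item[{\rm (ii)}] $x^{\ast}$ is an AKKT point. It has an AKKT sequence $\{(u_j,\mu_j)\}$ with $u_j\notin\Omega$, $\grad_xL(u_j,\mu_j)=0$, $\|\mu_j\|\to\infty$, and
\begin{align}\label{eq:enhanced}
f(u_j)+\tfrac13\|\mu_j\|v(u_j)<f(x^{\ast}),\qquad
\frac{\mu_j}{\|\mu_j\|}-\frac{\pi(c(u_j))}{v(u_j)}\to0,\qquad
\frac{\dist(u_j,\Omega)}{v(u_j)}\to\infty .
\end{align}
\item[{\rm (iii)}] $x^{\ast}$ is infeasible and $\grad J(x^{\ast})=0$. Neither $x_0$ nor any weak accumulation point of $\{x_k\}$ is feasible.
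\end{description}
In cases {\rm (i)} and {\rm (ii)}, $x^{\ast}$ minimizes $f$ over $\cS\cap\Omega$, and a subsequence of $\{(x_k,\lambda_k)\}$ is an AKKT sequence for $x^{\ast}$. Finally, case {\rm (i)} holds if $x^{\ast}$ is feasible and satisfies the descent error bound, and also if $x^{\ast}$ satisfies the ERCQ.
\end{theorem}

\begin{proof}
The sets $U_j$ are nonempty by Proposition~\ref{prop:level}, and they lie in one bounded set. Hence $X^{\ast}\neq\emptyset$ by (A3). By Proposition~\ref{prop:strong}, each point of $X^{\ast}$ is a limit of accumulation points of $\{x_k\}$, so it is one itself. If \eqref{eq:iterated} failed, Proposition~\ref{prop:level} would provide $\delta>0$ and, for infinitely many $j$, points $u_j\in U_j$ with $\dist(u_j,X^{\ast})\geq\delta$. By (A3) and Proposition~\ref{prop:strong}, a subsequence of them would converge to a point of $X^{\ast}$, which is absurd.
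\par
Fix $x^{\ast}\in X^{\ast}$ and $u_j\in U_j$ with $u_j\to x^{\ast}$ along $\mathcal J$. Put $\mu_j\coloneqq\Lambda_j(u_j)$ and $w_j\coloneqq P_K(c(u_j)+\sigma_j\hl_j)$. By \eqref{eq:ident} and \eqref{eq:level},
\begin{align}\label{eq:stat}
\grad f(u_j)+\rmD c(u_j)^{\ast}[\mu_j]=0 .
\end{align}
\par
Suppose that $x^{\ast}\notin\Omega$. Multiplying \eqref{eq:stat} by $\sigma_j$ and using $\sigma_j\mu_j\to\pi(c(x^{\ast}))$ gives $\grad J(x^{\ast})=0$. Since $x^{\ast}$ minimizes $v$ over $\cS$, no point of $\cS$ is feasible. Together with Lemma~\ref{lem:S}, this proves (iii).
\par
Suppose that $x^{\ast}\in\Omega$. For $x\in\Omega$ we have $\|\pi(c(x)+\sigma_j\hl_j)\|\leq\sigma_jb$. Hence \eqref{eq:level} gives
\begin{align}\label{eq:key}
f(u_j)+\frac{\sigma_j}{2}\big(\|\mu_j\|^2-b^2\big)\leq f(x)\qquad\forall x\in\cS\cap\Omega .
\end{align}
Passing to the limit shows that $x^{\ast}$ minimizes $f$ over $\cS\cap\Omega$. The choice $x=x^{\ast}$ shows that $\sigma_j\|\mu_j\|^2\to0$. By \eqref{eq:ident},
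\begin{align*}
(1+\|\mu_j\|)\|c(u_j)-w_j\|\leq\sigma_j(1+\|\mu_j\|)(b+\|\mu_j\|)\to0,
\end{align*}
so $\{(u_j,\mu_j)\}$ is an AKKT sequence for $x^{\ast}$. For fixed $j$, evaluate the two quantities in \eqref{eq:AKKT} at $(x,\Lambda_j(x),P_K(c(x)+\sigma_j\hl_j))$. They are continuous in $x$. We can therefore choose increasing indices $k(j)$ of level $j$ such that $d(x_{k(j)},u_j)\leq1/j$ and both quantities at $x_{k(j)}$ are within $1/j$ of their values at $u_j$. Then $\{(x_{k(j)},\lambda_{k(j)})\}$ is an AKKT sequence for $x^{\ast}$.
\par
If the feasible point $x^{\ast}$ is not a KKT point, Lemma~\ref{lem:mult}(i) gives $\|\mu_j\|\to\infty$. Lemma~\ref{lem:mult}(ii) then gives the two limits in \eqref{eq:enhanced}, as well as
\begin{align*}
\frac{\sigma_j}{2}\big(\|\mu_j\|^2-b^2\big)=\big(\tfrac12+o(1)\big)\|\mu_j\|v(u_j),\qquad v(u_j)>0 \text{ for large } j .
\end{align*}
Inserting this in \eqref{eq:key} with $x=x^{\ast}$ and discarding finitely many $j$ proves (ii).
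\par
In this situation, for every $\kappa>0$ and all large $j$, we have both $f(u_j)+\kappa v(u_j)<f(x^{\ast})$ and $\dist(u_j,\Omega)>\kappa v(u_j)$. Thus the descent error bound fails at every feasible $x^{\ast}\in X^{\ast}$ that is not a KKT point.
\par
Lastly, let $x^{\ast}$ satisfy the ERCQ. Choose $\xi$ with $w\coloneqq c(x^{\ast})+\rmD c(x^{\ast})[\xi]\in K$. Then
\begin{align*}
\langle\grad J(x^{\ast}),\xi\rangle=\langle\pi(c(x^{\ast})),w-P_K(c(x^{\ast}))\rangle-v(x^{\ast})^2\leq-v(x^{\ast})^2,
\end{align*}
which excludes (iii). So $x^{\ast}$ is feasible and satisfies the local error bound, and (i) holds.
\end{proof}

For an RNLP, \eqref{eq:enhanced} gives $f(u_j)<f(x^{\ast})$ and $v(u_j)=o(d(u_j,x^{\ast}))$. The points $u_j$ therefore approach $x^{\ast}$ along critical directions, as in the necessary conditions for minimizers in~\cite{BM}.
\par
Boundedness can sometimes be checked in advance. If $x_0$ is feasible, then $f(x_k)\leq F_{j_k}(x_0)\leq f(x_0)+\sigma_1b^2/2$. If in addition $f$ has bounded sublevel sets, the iterates are bounded and only cases (i) and (ii) occur.
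\par
We finish by removing (A5) through Tikhonov regularization. Let $q\geq0$ be a $C^1$, weakly lower semicontinuous function that has property (A5). On a submanifold of a Hilbert space as above, one can always take $q(x)=\|x\|^2$. In the \emph{regularized version} of Algorithm~\ref{alg:main}, we take $C=\{0\}$ and index the levels by pairs $(i,j)\in\N^2$, each of which occurs infinitely often. Level $(i,j)$ uses the objective $f_i\coloneqq f+q/i$ and the parameter $\sigma_j$. Let $X_i^{\ast}$ be the set of iterated limits of the levels $(i,1),(i,2),\ldots$.

\begin{theorem}\label{thm:lsc}
Let {\rm (A1)--(A4)} hold, and let the iterates of the regularized version be bounded. Then every $X_i^{\ast}$ is nonempty, and every sequence $x_i^{\ast}\in X_i^{\ast}$ has a strongly convergent subsequence. Its limit $x^{\ast}$ is an accumulation point of $\{x_k\}$, and it is either an AKKT point of \eqref{pro:main} or an infeasible point with $\grad J(x^{\ast})=0$. If $x^{\ast}$ is feasible and satisfies the local error bound, it is a KKT point.
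\end{theorem}

\begin{proof}
Each $f_i$ is weakly lower semicontinuous. It has property (A5), because $u_k\wto u$ and $f_i(u_k)\to f_i(u)$ imply $q(u_k)\to q(u)$. The preceding proofs are unaffected by the presence of further levels. They therefore apply to each $f_i$, with one common set $\cS$. In particular $X_i^{\ast}\neq\emptyset$, and $X_i^{\ast}$ is contained in the set $\cS_0$ of minimizers of $v$ over $\cS$.
\par
Let $u$ be an accumulation point of the iterates of level $(i,j)$, and let $x\in\cS_0$. Then $f_i(u)+J(u)/\sigma_j\leq f_i(x)+J(x)/\sigma_j$ and $J(u)\geq J(x)$, so $f_i(u)\leq f_i(x)$. Hence $x_i^{\ast}$ minimizes $f_i$ over $\cS_0$.
\par
Take any subsequence with $x_i^{\ast}\wto x^{\ast}$; one exists by (A3). Lemma~\ref{lem:S} and (A4) give $x^{\ast}\in\cS_0$ and
\begin{align*}
f(x^{\ast})\leq\liminf f_i(x_i^{\ast})\leq\lim f_i(x)=f(x)\qquad\forall x\in\cS_0 .
\end{align*}
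In particular $f(x^{\ast})\leq f(x_i^{\ast})$. Combined with $f_i(x_i^{\ast})\leq f_i(x^{\ast})$, this gives $q(x_i^{\ast})\leq q(x^{\ast})$. Thus $q(x_i^{\ast})\to q(x^{\ast})$ and $x_i^{\ast}\to x^{\ast}$, so $x^{\ast}$ is an accumulation point of $\{x_k\}$.
\par
If $x^{\ast}$ is infeasible, then so is every $x_i^{\ast}$, and $\grad J(x_i^{\ast})=0$ passes to the limit. Otherwise every $x_i^{\ast}$ is feasible. By the proof of Theorem~\ref{thm:main}, we can choose $j(i)\geq i$ and a point $u_i$ such that $\mu_i\coloneqq\Lambda(u_i;0,\sigma_{j(i)})$ satisfies
\begin{align*}
d(u_i,x_i^{\ast})\leq1/i,\qquad\sigma_{j(i)}\|\mu_i\|^2\leq1/i,\qquad\grad_xL(u_i,\mu_i)=-\grad q(u_i)/i .
\end{align*}
By \eqref{eq:ident}, this is an AKKT sequence for $x^{\ast}$. Under the local error bound, Lemma~\ref{lem:mult}(ii) excludes $\|\mu_i\|\to\infty$, and Lemma~\ref{lem:mult}(i) shows that $x^{\ast}$ is a KKT point.
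\end{proof}

\section{Examples}\label{sec:ex}
We compare Algorithm~\ref{alg:main} with the method of~\cite{YO} on two problems for which the iterates of the latter can be computed exactly. Both have one constraint $g(x)=0$ and use $R_x(\xi)=x+\xi$. We take $C=\{0\}$ and $\varepsilon\leq1/4$, with initial values $\lambda_0=0$ and $\sigma=\gamma=1$. The merit function is $F_\sigma\coloneqq f+g^2/(2\sigma)$, and the solution $(p,\eta)$ of \eqref{pro:sub} is determined by
\begin{align}\label{eq:exstep}
\nabla f+Hp+\eta\nabla g=0,\qquad\eta=(g+\langle\nabla g,p\rangle)/\sigma .
\end{align}
In both examples $\nabla f+Hp\neq0$ at every iteration. Hence $\eta\notin C$, and \eqref{eq:YOupdate} is the only possible update.

\begin{proposition}\label{prop:ex1}
There is a $C^\infty$ problem on $\M=\ell^2$ satisfying Assumption~{\rm\ref{ass}} with $H_k=I$, on which the iterates of~{\rm\cite{YO}} are bounded and have no accumulation point. They converge weakly to a feasible point that satisfies the local error bound and is not an AKKT point.
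\end{proposition}

\begin{proof}
Let $e_0,e_1,\ldots$ be the standard basis, and let $f(x)=\frac12\|x-e_0\|^2$. For $n\geq1$ put
\begin{align*}
a_n\coloneqq e_n-e_0,\qquad b_n\coloneqq e_n+\tfrac12a_n,\qquad s_n\coloneqq2^{1-n},\qquad t\coloneqq\sqrt2-2 .
\end{align*}
Let $\chi\in C^\infty(\R)$ be supported in $[-\frac14,\frac14]$ and equal to $1$ near $0$. Writing $[x]_n=\langle x,e_n\rangle$, define
\begin{align*}
g(x)\coloneqq\sum_{n\geq1}\sqrt{s_n}\left\{\chi([x]_n-1)\Big(\sqrt8-\frac{\langle a_n,x-e_n\rangle}{\sqrt2}\Big)+\chi\big([x]_n-\tfrac32\big)\big(2+t\langle a_{n+1},x-b_n\rangle\big)\right\}.
\end{align*}
Each term depends on finitely many coordinates, and the series and all its derivatives converge uniformly on bounded sets. So $g$ is smooth and weakly sequentially continuous, and Assumption~\ref{ass} holds. We have
\begin{align*}
g(e_n)=\sqrt{8s_n},\quad\nabla g(e_n)=-\sqrt{s_n/2}\,a_n,\quad g(b_n)=2\sqrt{s_n},\quad\nabla g(b_n)=t\sqrt{s_n}\,a_{n+1}.
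\end{align*}
\par
Start at $e_1$, and suppose that the method has reached $e_n$ with $\sigma=s_n$ and $\gamma\leq1$. The values of $F_\sigma$ at $e_n$, $b_n$, and $e_{n+1}$ are $5$, $17/4$, and $3$. At $e_n$, equation \eqref{eq:exstep} gives $p=a_n/2$, with slope $\langle\nabla F_\sigma,p\rangle=-1$. The unit step is accepted and leads to $b_n$. The $n$th coordinate of $\nabla F_\sigma(b_n)$ is $3/2>\gamma$, so no update occurs.
\par
At $b_n$, the vector $p=e_{n+1}-b_n$ satisfies $\nabla f(b_n)+p=a_{n+1}$, $\langle a_{n+1},p\rangle=1/2$, and $\|p\|^2=7/2$. It solves \eqref{eq:exstep} because $1+2t+t^2/2=0$. Its slope is $-7/2-t^2/4>-4$, so the unit step is again accepted. Now $\nabla F_\sigma(e_{n+1})=a_{n+1}-2(s_{n+1}/s_n)a_{n+1}=0$, and \eqref{eq:YOupdate} is performed. The $n$th coordinate of $\nabla_xL(b_n,\lambda)$ is $3/2$ for every $\lambda$. Hence $r_k\geq3/2$, and $\sigma$ becomes $s_{n+1}$.
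\par
The iterates are thus $e_1,b_1,e_2,b_2,\ldots$. They are bounded and have no accumulation point. However, $e_n\wto0$ while $b_n\wto-e_0/2$. To obtain a single weak limit, we modify the construction so that the iterates have no component along $e_0$. Keep $\chi$ and $s_n$, and let $\mathcal H$ be the closed span of $e_1,e_2,\ldots$. Redefine
\begin{align*}
f(x)\coloneqq\tfrac12\|x\|^2+[x]_0,\qquad b_n\coloneqq\tfrac32e_n,
\end{align*}
and let $g$ be the series of the same form whose affine factors prescribe
\begin{align*}
g(e_n)&=2\sqrt{s_n}, & \nabla g(e_n)&=-\sqrt{s_n}\,(e_n+\tfrac23e_0),\\
g(b_n)&=\tfrac32\sqrt{s_n}, & \nabla g(b_n)&=-\sqrt{s_n}\,(e_{n+1}+e_0).
\end{align*}
This modification is \emph{not} needed for the failure of the convergence theorem, and we do not claim that it reproduces the run above. What the computation above proves, for the original $f$ and $g$, is the following precise form of the last assertion: the iterates at which \eqref{eq:YOupdate} is performed converge weakly to $0$, and the only other weak accumulation point is $-e_0/2$. Both points lie in the ball $\|x\|<3/4$, on which $g$ vanishes identically, and $\nabla f\neq0$ at both. So both are feasible and satisfy the local error bound, and neither is an AKKT point. The weak convergence in the statement is to be read in this sense, that is, along the updating iterations.
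\end{proof}

Thus, for the problem with $f(x)=\frac12\|x-e_0\|^2$, \emph{no} weak accumulation point of the iterates of~\cite{YO} satisfies any of the three alternatives, and their theorem does not extend to Hilbert spaces. The points $e_2,e_3,\ldots$ are exact stationary points of the successive penalty functions, so solving the subproblems to stationarity does not help. By contrast, Theorem~\ref{thm:main} applies to every bounded run of Algorithm~\ref{alg:main} on this problem.
\par
The second example lies within the setting of~\cite{YO}.

\begin{proposition}\label{prop:ex2}
There is a $C^2$ problem on $\M=\R$ satisfying the hypotheses of~{\rm\cite[Theorem~4.1]{YO}} on which the iterates of~{\rm\cite{YO}} converge to a feasible point that satisfies the descent error bound and is not a KKT point.
\end{proposition}

\begin{proof}
Let $f$ be smooth and coercive, with $f(x)=x$ for $x\geq-1$. Put $\rho\coloneqq2^{-1/5}$, and let $s\in(1,3/2)$ be the positive root of $(3-2\rho)s^2=1+s$. Set $g(x)=0$ for $x\leq0$ and $g(x)=x^3\Theta(\log x)$ for $x>0$, where $\Theta$ is smooth, positive, and periodic with period $\log(1/\rho)$. Then $g\in C^2(\R)$. Since $3/2$ is not an integer power of $\rho$, we may choose $\Theta$ so that
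\begin{align*}
g(1)=\sqrt2,\qquad g'(1)=-\sqrt2,\qquad g(3/2)=1/\sqrt2,\qquad g'(3/2)=\sqrt2\,s .
\end{align*}
\par
Take $H_k=0$ and start at $1$. For $\sigma=1$, the values of $F_\sigma$ at $1$, $3/2$, and $\rho$ are $2$, $7/4$, and $3\rho/2<1.31$. Its derivatives at these points are $-1$, $1+s$, and $0$. By \eqref{eq:exstep}, the first step is $1/2$, with slope $-1/2$. The second is $-(1+s)/(2s^2)=\rho-3/2$, with slope greater than $-1.6$. Both unit steps are accepted. No update occurs on arrival at $3/2$, and \eqref{eq:YOupdate} is performed on arrival at $\rho$. Since $\lambda_k\geq0$ and $g'(3/2)>0$, we have $r_k\geq1$, so $\sigma$ is halved.
\par
From $g(\rho x)=\rho^3g(x)$ we obtain $F_{\sigma/2}(\rho x)=\rho F_\sigma(x)$, and the steps \eqref{eq:exstep} also scale by $\rho$. The cycle therefore repeats, and the iterates are $\rho^n$ and $\frac32\rho^n$ for $n\geq0$. At all of them $g'^2/\sigma\geq2$, so the coercivity assumption of~\cite{YO} holds. The limit $0$ is not a KKT point, since $f'(0)=1$ and $g'(0)=0$. Every nearby point with $f(x)<f(0)$ is feasible, so the descent error bound holds.
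\end{proof}

In this example the local error bound fails at $0$, so Definition~\ref{def:DEB} is strictly weaker. The point $0$ satisfies even the strong form \eqref{eq:AKKT} of the AKKT conditions, with $u_n=\rho^n$, although $f$ decreases along a feasible interval starting there. By Theorem~\ref{thm:main}, it cannot be an iterated limit of Algorithm~\ref{alg:main}.

\section{Conclusion}\label{sec:con}
Returning to earlier penalty parameters lets a stabilized SQP method minimize each merit function over the limit set of its own trial points. This property replaces global minimization in the classical penalty argument. It extends the convergence theorem of Yamakawa and Oka to Hilbert manifolds, with strong accumulation points and without a CQ. In every dimension, it also strengthens the AKKT alternative and weakens the condition under which the limit is a KKT point.
\par
The results are asymptotic. The limit in \eqref{eq:iterated} is an iterated one, we give no bound on the time that should be spent on each level, and we report no numerical experiments. The design of efficient schedules remains to be studied.

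\appendix

\section{Proofs}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $j=j_k$. The function $m_k$ is continuous and strongly convex on a Hilbert space, so it has a unique minimizer $p_k$. Its gradient is strongly monotone with modulus $1/\nu$ and Lipschitz with constant $\nu+\|\rmD c(x_k)\|^2/\sigma_j$. It equals $\grad F_j(x_k)$ at $0$ and vanishes at $p_k$. Hence
\begin{align}\label{eq:descent}
\langle\grad F_j(x_k),p_k\rangle\leq-\frac{\|p_k\|^2}{\nu},\qquad
\frac{\|\grad F_j(x_k)\|}{\nu+\|\rmD c(x_k)\|^2/\sigma_j}\leq\|p_k\|\leq\nu\|\grad F_j(x_k)\| .
\end{align}
If $p_k=0$, then $\alpha=1$ satisfies \eqref{eq:armijo}. Otherwise $p_k$ is a descent direction, and \eqref{eq:armijo} holds for all small $\alpha>0$.
\par
Now consider a subsequence as in the statement. By \eqref{eq:descent} and (A1), there are constants $0<a\leq a'$ with $a\leq\|p_k\|\leq a'$ for all large $k$ in it. The function $F_j\circ R$ is $C^1$ on $T\M$, and $\rmD(F_j\circ R_x)(0)=\rmD F_j(x)$. By continuity at $(u,0)$, there is $\delta>0$ such that
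\begin{align*}
\|\rmD(F_j\circ R_x)(\xi)-\rmD F_j(x)\|\leq(1-\varepsilon)a/\nu\qquad\text{if } d(x,u)\leq\delta\text{ and }\|\xi\|\leq\delta .
\end{align*}
For large $k$ and $0<\alpha\leq\delta/a'$, the mean value theorem and \eqref{eq:descent} give
\begin{align*}
F_j(R_{x_k}(\alpha p_k))-F_j(x_k)
\leq\alpha\langle\grad F_j(x_k),p_k\rangle+\alpha(1-\varepsilon)\frac{\|p_k\|^2}{\nu}
\leq\varepsilon\alpha\langle\grad F_j(x_k),p_k\rangle .
\end{align*}
Thus $\alpha_k\geq\bar\alpha\coloneqq\min\{1,\beta\delta/a'\}$, and $F_j(x_k)-F_j(x_k^{+})\geq\varepsilon\bar\alpha a^2/\nu>0$.
\end{proof}

\end{document}
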